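# How Many Rounds Can a Quantum Learner Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro proved that, under every query protocol, polynomially many quantum queries learn no more than polynomially many classical ones. We ask whether the classical learner can also match the number of rounds of interaction. It can when that number is constant, and it can up to a factor of two under protocols with Castro's test property. In general it cannot. For every $r(n)\le n$ tending to infinity, we give a class that is learnable from polynomially many quantum subset queries in $r(n)$ rounds, while any randomized learner with polynomially many queries needs $n$ rounds. The construction also yields total Boolean functions, and it refutes a conjecture of Carolan, Gilani and Vempati. For total functions we determine the worst-case classical cost of replacing $m$ quantum queries made in $r$ rounds. Over a wide range of parameters it is $m^{\Theta(r)}$ queries in $r$ rounds, and $m^{\Theta(\log m\log r/\log R)}$ queries in $R\ge(2r)^4$ rounds.

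## 1 Introduction

Quantum queries give at most a polynomial saving in two basic settings. One is the evaluation of total Boolean functions [4]. The other is exact learning. Servedio and Gortler [13] proved this for membership queries, where optimal separations are now known [3]. Castro [9] extended it to every protocol, including those in which the teacher chooses among several correct answers. By his bounds on the general halving dimension, a class $C$ learnable with $m$ quantum queries is learnable with $O(m^2\log|C|)$ classical ones. This classical learner waits for each answer before asking the next query, even if the quantum learner asks all its queries in a few batches.

The number of batches, or *rounds*, has long been studied in classical learning [7]. On the quantum side, Montanaro [12] showed that one-round algorithms gain little, both in learning from membership queries and on total functions. Jeffery, Magniez and de Wolf [10] conjectured that, for total functions and a fixed number of queries per round, quantum and classical round complexities are polynomially related. Carolan, Gilani and Vempati [8] disproved this with cheat sheets [1]. Their gap vanishes when the classical algorithm may ask polynomially more queries per round, and they conjectured that this always happens [8, Conjecture 7]. Blanc et al. [6] simulate few-round quantum algorithms on most inputs, whereas we need correctness on all of them.

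We ask whether Castro's theorem holds for rounds and queries simultaneously. The answer depends on the feature that sets general protocols apart from membership queries, namely the freedom of the teacher.

In Sect. 3 we build classes, and total functions, on which it fails (Theorem 7). The target hides a long chain of keys that a classical learner uncovers at one key per round. It also fixes two entries in each of several large tables and leaves the other entries to the teacher. The offset between the two entries depends on early keys, and their location is spelled out by later keys. If the teacher fills the tables so that these entries do not stand out, it creates approximate instances of Simon's problem [14], which reveal the early keys to a quantum learner. Otherwise the entries stand out at some scale, and this reveals later keys. Either way the learner gets a shortcut, so no global property of the tables has to be promised or certified.

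In Sect. 4 we give three classical simulations. The first keeps the number of rounds under every protocol (Theorem 10). The second has polynomial cost under the test property (Theorem 11). The third trades rounds for queries (Theorem 13).

In Sect. 5 we draw the conclusions. Constant-round learnability is the same for quantum and classical learners, but this fails for every growing bound on the rounds (Theorem 14). The conjecture of [8] is false, and for randomized algorithms the true overhead is quasi-polynomial (Theorem 15).

## 2 Preliminaries

### 2.1 Basic Definitions

Logarithms are in base two, and intervals are sets of integers. For bit strings, $\oplus$ is the bitwise sum and $y\cdot e$ is the inner product modulo 2. For a nonnegative function $w$ on a finite set, $w(E)$ is its sum over the elements that satisfy $E$.

We use two standard inequalities. By Hoeffding's inequality, an average of $J$ independent variables, each with range of length $\Delta$, deviates from its mean by at least $\epsilon$ in a given direction with probability at most $\exp(-2\epsilon^2J/\Delta^2)$. By the maximal inequality, a nonnegative martingale that starts at $x$ ever reaches $y$ with probability at most $x/y$.

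### 2.2 Protocols and Teachers

Let $C$ be a finite concept class with $|C|\ge2$. A *protocol* has a finite set $Q$ of queries. For each $q\in Q$ and $f\in C$ it specifies a finite nonempty set $A_f(q)$ of answers *consistent* with $f$. Put $A(q)=\bigcup_{f\in C}A_f(q)$.

An *answering scheme* $S$ selects an answer $S(q)\in A(q)$ for every $q$. It is a *teacher* for $f$ if all its answers are consistent with $f$. For example, a *subset query* [2] is a set $h$ from a given hypothesis class. The answer is "yes" if $h\subseteq f$, and otherwise it is any element of $h\setminus f$.

The protocol has the *test property* [9] if, for each $q$ and $a\in A(q)$, there is a query whose answer always determines whether $a\in A_f(q)$. Membership queries have it, alone or together with equivalence or subset queries [9].

Concept $f$ *constrains* $q$ if $A_f(q)\ne A(q)$. The *certificate size* $\chi$ is the largest number of queries that one concept constrains. We assume $\chi\ge1$.

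Answers are encoded as bit strings, and a scheme acts on quantum states by
$$O_S|q,u\rangle=|q,u\oplus S(q)\rangle .$$
These are the involution teachers that Castro obtains from classical deterministic ones. He also admits more general unitary teachers. Our simulations apply to learners for that larger family too, since such learners must handle the teachers above. Our quantum learner is claimed only for the teachers above.

### 2.3 Learning in Rounds

A classical *$(r,m)$-algorithm* asks at most $m$ queries in total, in at most $r$ batches. A quantum $(r,m)$-algorithm alternates fixed unitaries with $r$ rounds of oracle calls, and then measures. Round $t$ applies $O_S^{\otimes m_t}$, where $m_t\ge1$ and $\sum_t m_t\le m$. Intermediate measurements can be deferred as usual. For quantum algorithms we assume $2\le r\le m$. Running time is not counted.

An algorithm *computes* a labelling $\ell$ of $C$ if, for every $f$ and every teacher for $f$, it outputs $\ell(f)$ with probability at least $2/3$. It *learns* $C$ if $\ell$ is the identity. Success probability $3/5$ suffices, by a majority vote over a constant number of parallel runs.

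Evaluating a total Boolean function $\Phi$ is a special case. The queries are the input positions. The concepts are the partial assignments at the leaves of an optimal decision tree, each labelled with the value of $\Phi$. The teachers for a concept are the inputs that extend it. If $\Phi$ has an $m$-query quantum algorithm, then it has a decision tree of depth $O(m^6)$ [4], and so $\chi=O(m^6)$.

Suppose that we run a quantum algorithm using a possibly different scheme $S_t$ in each round $t$. Let $w_t(q)$ be the expected number of query registers that hold $q$ just before round $t$. This *query magnitude* depends only on $S_1,\dots,S_{t-1}$, and $w_t(Q)=m_t$. Let $\phi$ be the final state, and let $\phi^T$ be the final state when scheme $T$ is used throughout. The following is the hybrid argument of [5].

**Lemma 1.** *For every scheme $T$, $\ \|\phi-\phi^T\|^2\le4r\sum_{t=1}^r w_t(S_t\ne T)$.*

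*Proof.* The operators $O_{S_t}^{\otimes m_t}$ and $O_T^{\otimes m_t}$ agree on the basis states in which no query register holds a point of disagreement. The rest of the state before round $t$ has squared norm at most $w_t(S_t\ne T)$. Replace $S_r,S_{r-1},\dots,S_1$ by $T$, in this order. The replacement of $S_t$ moves the final state by at most $2\sqrt{w_t(S_t\ne T)}$. Sum these distances and apply the Cauchy–Schwarz inequality. $\square$

The probability of any output differs by at most $\|\phi-\phi^T\|$ between the two states.

## 3 Quantum Learning in Few Rounds

### 3.1 Schedules

The teacher will be forced to concede one shortcut from each of many lists, but it may choose which one. The next notion ensures that every choice leaves a fast route along the chain.

**Definition 2.** *A* schedule *of length $L\ge1$ is a sequence $\kappa$ of integers $1\le\kappa_0<\dots<\kappa_L\le n$. With $\kappa_{-1}=0$, its* stages *are the intervals $[\kappa_{t-1},\kappa_t)$ for $t=0,\dots,L$. For $r\le n$, a family $\mathcal F$ of such schedules is* $r$-splitting *if, for every $r$-element set $Z\subseteq[0,n)$, some member of $\mathcal F$ has at least three elements of $Z$ in each stage.*

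**Lemma 3.** *There is an $r$-splitting family $\mathcal F$ in each of the following cases, with the stated size.*

1. *If $r=n-1$ and $4(L+1)\le n$, then $|\mathcal F|=1$.*
2. *If $3(L+1)\le r\le n$, then $|\mathcal F|\le n^{L+1}$.*
3. *If $9(L+1)^2\le r\le n$ and $n$ is a power of two, then $|\mathcal F|\le4n^{4+24(L+1)/\log r}$.*

*Proof.* In the first case take $\kappa_t=4(t+1)$. In the second take all schedules.

In the third, regard $[0,n)$ as the bottom level of a complete binary tree. Given $Z$, we grow a subtree, starting from the root alone. Every leaf of the subtree will have an element of $Z$ below it, and every element of $Z$ will lie below a leaf.

While there are fewer than $3(L+1)\le\sqrt r$ leaves, some leaf has at least $\sqrt r$ elements below it. Walk from this leaf to the bottom level. At each node, add the children that have elements of $Z$ below them, and move to one that has the most. The number of elements below the current node drops only when two children are added, and then by a factor of at most two. Thus the walk increases the number of leaves by at least $\frac12\log r$, and it adds at most $2\log n$ nodes. The final subtree therefore has at most
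$$s=1+2\log n\,\bigl(1+6(L+1)/\log r\bigr)$$
nodes.

Let $\kappa_t$ be one more than the last integer below the $3(t+1)$-th leaf from the left. Each stage then contains at least three elements of $Z$. The schedule depends only on the subtree. Two bits per node describe a subtree, so at most $4^s$ schedules arise. $\square$

### 3.2 The Concept Class

Fix an $r$-splitting family $\mathcal F$ with parameters $n$ and $L$, and a number $M=2^b\ge4$. Set
$$d=bL,\qquad k=8(d+\lceil\log n\rceil),\qquad \epsilon=\frac1{12L},\qquad J=\frac{kn+1}{\epsilon^2},\qquad \Lambda=\frac{M+d+2}{\epsilon^2}.$$
A *key* is a $k$-bit string. Let $W$ be the set of sequences of between $1$ and $n$ keys, so that $|W|\le2^{kn+1}$.

We need codes that can be list decoded from weak statistical hints. The argument is the usual one for random codes; compare [15]. For a function $\psi$ on a finite set, $\bar\psi$ denotes its mean.

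**Lemma 4.** *Let $1\le|\Sigma|\le2^d$, and let $\Psi$ be a set of at most $2^{M+d}$ functions from $\Sigma$ to $\{0,1\}$. There are maps $z_1,\dots,z_J:W\to\Sigma$ with the following properties.*

1. *For all $\psi_1,\dots,\psi_J\in\Psi$, fewer than $\Lambda$ sequences $p\in W$ satisfy*
$$\mathrm{score}(p):=\frac1J\sum_{j}\bigl(\psi_j(z_j(p))-\bar\psi_j\bigr)\ge\epsilon .$$
2. *For every $j$, every $\sigma\in\Sigma$ and every sequence $p$ of fewer than $n$ keys, a uniformly random key $s$ satisfies $z_j(ps)=\sigma$ with probability at most $2/|\Sigma|$.*

*Proof.* Choose all values independently and uniformly. For fixed $\psi_1,\dots,\psi_J$, the scores of different sequences are independent, and each reaches $\epsilon$ with probability at most $\exp(-2\epsilon^2J)$. Hence the first property fails with probability at most
$$|\Psi|^J\,|W|^\Lambda\exp(-2\epsilon^2J\Lambda)\le\exp\bigl((M+d)J-\epsilon^2J\Lambda\bigr)=\exp(-2J).$$
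The second property consists of at most $J2^d2^{kn}\le2^{3kn}$ conditions. By Hoeffding's inequality, each fails with probability at most $\exp(-2\cdot2^{k-2d})\le\exp(-4kn)$. The total failure probability is below one. $\square$

We fix two such codes. The *shift code* $e_1,\dots,e_J$ has $\Sigma=\{0,1\}^d\setminus\{0^d\}$, and $\Psi$ consists of the parities $e\mapsto y\cdot e$. The *address code* $a_1,\dots,a_J$ has $\Sigma=\{0,1\}^b$, and $\Psi$ consists of all Boolean functions.

An *input* $X$ is a bit string with two parts:

- a $k$-bit *cell* $\mathrm{next}_i(s)$ for each $i\in[0,n)$ and each key $s$;
- a *table* $g_{\kappa,j}:\{0,1\}^d\to\{0,1\}$ for each $\kappa\in\mathcal F$ and each $j\le J$.

The *chain* of $X$ is given by $s_0=0^k$ and $s_{i+1}=\mathrm{next}_i(s_i)$. Write $p_i=s_1\cdots s_i$. A point $x$ of table $g_{\kappa,j}$ is *good* if
$$g_{\kappa,j}(x)\ne g_{\kappa,j}\bigl(x\oplus e_j(p_{\kappa_0})\bigr).\tag{1}$$
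We call the two points in (1) *partners*. The *marked point* of the table consists of $L$ blocks of $b$ bits:
$$x_{\kappa,j}=a_j(p_{\kappa_1})\,a_j(p_{\kappa_2})\cdots a_j(p_{\kappa_L}).$$
The input is *legal* if all marked points are good. Define a total Boolean function by
$$\Phi(X)=1\iff X\text{ is legal and the last bit of }s_n\text{ is }1.$$

The *record* of a legal input is its restriction to the $n$ cells on the chain, the marked points and their partners. Any input that extends a record is legal and has that same record. To each record we associate the concept
$$f=\{(q,1-X_q): q\text{ is a position in the record}\}.$$
Let $C$ be the class of these concepts. We use subset queries with the hypotheses $h_q=\{(q,0),(q,1)\}$. The answer to $h_q$ is never "yes". It is $(q,X_q)$ if $q$ is in the record, and it may be either element otherwise. So the teachers for $f$ are exactly the inputs that extend its record.

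### 3.3 The Quantum Learner

The learner keeps a counter $c$ and knows $p_c$. If $c$ lies in stage $t$ of a schedule $\kappa$, the learner can *sample the stage* in one round. This produces functions $\psi_1,\dots,\psi_J$, independently, as follows.

*Stage $0$.* Prepare $2^{-d/2}\sum_x(-1)^{g_{\kappa,j}(x)}|x\rangle$ with one query, apply the Hadamard transform and measure. If the outcome is $y$, put $\psi_j(e)=y\cdot e$.

*Stage $t\ge1$.* The learner knows $e_j(p_{\kappa_0})$ and the first $t-1$ blocks of $x_{\kappa,j}$. For each $a\in\{0,1\}^b$ it forms a point from these blocks, then $a$, then random bits. With two queries it finds out whether this point is good. It sets $\psi_j(a)=1$ if so, and $\psi_j(a)=0$ otherwise.

The *candidates* are the sequences of score at least $\epsilon$, under the shift code if $t=0$ and under the address code otherwise. Each sample gives fewer than $\Lambda$ candidates.

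```
procedure Shortcut
 1: c ← 0, List ← ∅
 2: for round = 1, ..., r−1 do
 3:    in parallel:
 4:       if c < n, read the cell next_c(s_c)
 5:       for each s'_1 ... s'_i in List, read next_u(s'_u) for 1 ≤ u < i
 6:       for each κ in F with c < κ_L, sample the stage that contains c
          // stage 0 is sampled in the first round only
 7:    List ← the candidates obtained in line 6
 8:    advance c along the chain as far as the cells read so far allow
 9: endfor
10: if c = n, read all marked points and their partners    // round r
```

**Lemma 5.** *Shortcut makes $|\mathcal F|(nM)^{O(1)}$ queries on every input. On a legal input it reaches $c=n$ with probability at least $2/3$.*

*Proof.* Each round makes at most $k+|\mathcal F|(\Lambda kn+2JM)$ queries. Since $r,L\le n$, the first claim follows.

Fix a legal input and a schedule $\kappa$. In table $g_{\kappa,j}$, consider the points that share their first $t$ blocks with $x_{\kappa,j}$. Let $\rho_t$ be the fraction of these that are good, averaged over $j$. Call stage $0$ *open* if $\rho_0\ge5/6$, and call stage $t\ge1$ *open* if $\rho_t-\rho_{t-1}\ge1/(6L)$. Legality gives $\rho_L=1$, so every schedule has an open stage.

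We claim that when an open stage $t$ is sampled, the expected score of $p_{\kappa_t}$ is at least $2\epsilon$. For $t\ge1$ the expectation is exactly $\rho_t-\rho_{t-1}$. For $t=0$, put $G=(-1)^{g_{\kappa,j}}$. The outcome $y$ has probability $\hat G(y)^2$, and
$$\sum_y\hat G(y)^2(-1)^{y\cdot e}=\mathbb E_x\bigl[G(x)G(x\oplus e)\bigr].$$
Thus $\psi_j(e_j(p_{\kappa_0}))=1$ with probability equal to the fraction of good points in the table. Also $\bar\psi_j\le2^{d-1}/(2^d-1)\le2/3$. The expected score is at least $\rho_0-2/3\ge1/6\ge2\epsilon$, as claimed.

The score is an average of $J$ independent variables between $-1$ and $1$. So $p_{\kappa_t}$ fails to be a candidate with probability at most $\exp(-\epsilon^2J/2)\le\exp(-kn/2)$. At most $r|\mathcal F|\le n2^n$ samples are taken, and $k\ge24$. Hence, with probability at least $2/3$, no sample of an open stage fails. Assume that none does.

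Let $c_i$ be the counter after round $i$, and suppose that $c_{r-1}<n$. By line 4, $0=c_0<c_1<\dots<c_{r-1}$. Some $\kappa\in\mathcal F$ has at least three of these numbers in each stage. Let $t$ be an open stage of $\kappa$, and let $c_i,c_{i+1},c_{i+2}$ be the first three numbers in it. Note that $i=0$ if $t=0$.

Round $i+1$ samples this stage and yields the candidate $p_{\kappa_t}$. Round $i+2$ reads its cells. Therefore $c_{i+2}\ge\kappa_t$, contradicting the fact that $c_{i+2}$ lies in stage $t$. $\square$

### 3.4 A Lower Bound for Randomized Learners

A teacher can close all stages except stage $0$ by making every point good. This is of no help to a classical learner, who cannot find the shifts.

**Lemma 6.** *Suppose that a randomized $(n-1,K)$-algorithm outputs the last bit of $s_n$ with probability at least $2/3$ on every legal input. Then $K\ge M^{L/2}/3$.*

*Proof.* Choose $s_1,\dots,s_n$ and the cells off the chain uniformly. Choose each table independently and uniformly among those in which every point is good. This input is always legal. By averaging, we may take the algorithm to be deterministic and to succeed with probability at least $2/3$ on this distribution. We let a query to one bit of a cell reveal the whole cell.

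Consider the following game. Queries within a round are processed in a fixed order, and a repeated query receives its earlier answer. A new query in round $i$ receives fresh random bits, with two exceptions:

- the cell $\mathrm{next}_u(s_u)$ receives $s_{u+1}$, *provided that $u<i$*;
- a point of $g_{\kappa,j}$ whose partner has been answered receives the opposite bit, *provided that $\kappa_0\le i$*.

Without the two provisos, the game samples our distribution exactly. The two versions, run with the same random choices, agree unless one of the following events occurs in the version with provisos:

- (A) some cell $\mathrm{next}_u(s_u)$ is queried in a round $i\le u$;
- (B) two partners in some table $g_{\kappa,j}$ are both queried before round $\kappa_0$.

With the provisos, the answers in the first $i$ rounds depend only on $s_1,\dots,s_i$ and the fresh bits. So the queries in the first $u$ rounds are determined before $s_u$ is drawn. It follows that (A) has probability at most $K2^{-k}$.

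For (B), condition on $s_1,\dots,s_{\kappa_0-1}$ and the fresh bits. By Lemma 4(2), two points queried before round $\kappa_0$ are partners with probability at most $2/(2^d-1)\le3\cdot2^{-d}$. There are at most $\binom K2$ pairs over all tables. So (A) or (B) occurs with probability at most
$$K2^{-k}+3\binom K2 2^{-d}\le\tfrac32K^22^{-d}.$$

With the provisos, the output after $n-1$ rounds is independent of $s_n$. Hence $\frac23\le\frac12+\frac32K^22^{-d}$, which gives $K\ge2^{d/2}/3=M^{L/2}/3$. $\square$

**Theorem 7.** *The class $C$ can be learned, and the total function $\Phi$ can be computed, with $|\mathcal F|(nM)^{O(1)}$ quantum queries in $r$ rounds. Only the first round uses superpositions. For either task, every randomized algorithm with fewer than $n$ rounds needs at least $M^{L/2}/3$ queries.*

*Proof.* If Shortcut reaches $c=n$, it knows $\Phi(X)$, and on a legal input it knows the record. To compute $\Phi$, output $0$ whenever it ends with $c<n$. This is always correct on illegal inputs, and Lemma 5 covers the legal ones. On legal inputs, both $\Phi(X)$ and the concept determine the last bit of $s_n$, so Lemma 6 applies. $\square$

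### 3.5 Randomized and Deterministic Algorithms

Carolan et al. also leave open the analogue of their conjecture for randomized and deterministic algorithms. One change in the construction settles it.

**Theorem 8.** *With the same parameters, there is a total function $\Phi'$ that has a randomized $(r,|\mathcal F|(nM)^{O(1)})$-algorithm, while every deterministic algorithm with fewer than $n$ rounds needs at least $M^{L/2}/3$ queries.*

*Proof.* Take a code $\beta_1,\dots,\beta_J$ from Lemma 4, with $\Sigma=\{0,1\}$ and with $\Psi$ the set of all Boolean functions. Define $\Phi'$ as $\Phi$, with (1) replaced by $g_{\kappa,j}(x)=\beta_j(p_{\kappa_0})$.

To sample stage $0$, read one random entry of each table, let $\psi_j$ be the indicator of the bit read, and use the code $\beta$. The expected score of $p_{\kappa_0}$ is $\rho_0-1/2$. In later stages, one query decides whether a point is good. The rest of Lemma 5 is unchanged.

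Now fix a deterministic $(n-1,K)$-algorithm, and draw $s_1,\dots,s_n$ uniformly. In round $i$, answer a new query to $\mathrm{next}_u(s_u)$ with $s_{u+1}$ if $u<i$. Answer a new query to $g_{\kappa,j}$ with $\beta_j(p_{\kappa_0})$ if $\kappa_0\le i$. Answer all other new queries with zeros.

These answers extend to a legal input with chain $s_1,\dots,s_n$, unless (A) occurs or some $x_{\kappa,j}$ is queried before round $\kappa_0$. Given $p_{\kappa_0}$, apply Lemma 4(2) to the $L$ blocks in turn. This shows that $x_{\kappa,j}$ equals any fixed point with probability at most $(2/M)^L\le M^{-L/2}$. So the extension fails with probability at most
$$K(2^{-k}+M^{-L/2})\le\tfrac32KM^{-L/2}.$$
When it succeeds, the output must equal the last bit of $s_n$. The output is independent of $s_n$, so this happens with probability at most $1/2$. Thus $\frac32KM^{-L/2}\ge\frac12$. $\square$

## 4 Classical Simulations

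In this section a quantum $(r,m)$-algorithm computing a labelling $\ell$ is given, and $f$ is the target. Each simulator builds schemes $S_1,\dots,S_r$ and calculates the state $\phi$ of Sect. 2.3. Unless stated otherwise, it then samples the output from $\phi$.

A simulator cannot hope to approximate the actual teacher, whose free choices may be random. By Lemma 1, it is enough that the $S_t$ be close to *some* teacher $T^*$ for $f$, the same one in all rounds.

### 4.1 Keeping the Number of Rounds

The next lemma is the method of Joshi et al. [11] for learning from correct demonstrations. We include the short proof.

**Lemma 9.** *Given $w:Q\to\mathbb R_{\ge0}$, one round of $K$ random queries yields a scheme $V$ such that, for every $f$ and every teacher $T$ for $f$,*
$$\mathbb E\,w\bigl(V(q)\notin A_f(q)\bigr)\le w(Q)\log|C|/K .$$

*Proof.* Ask $q_1,\dots,q_K$, drawn independently with probabilities proportional to $w$. Give each concept weight $1$, and process the answers in order.

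At step $i$, let $V^i(q)$ be an answer to $q$ that minimizes the weight of the inconsistent concepts. Delete the concepts inconsistent with $T(q_i)$. Then double the weight of the remaining concepts that are inconsistent with $V^i(q_i)$.

By the choice of $V^i$, the total weight never increases. As $f$ is never deleted, its weight is doubled at most $\log|C|$ times. Since $V^i$ is independent of $q_i$, it suffices to output $V^i$ for a uniformly random $i$. $\square$

Predictions made in different rounds can all be consistent with $f$ and still disagree with each other. We resolve this by changing an answer only when the magnitude of its query has grown sharply. Round-dependent thresholds on query magnitudes also appear in [6].

**Theorem 10.** *Under any protocol, $\ell$ has a randomized $(r,\,m^{O(r)}\log|C|)$-algorithm and a deterministic $(r,\,m^{O(r)}\chi)$-algorithm.*

*Proof.* Put $\gamma=3600rm$. In round $t$ the simulator knows $w_t$. It applies Lemma 9 to $w_t$, with $K=\lceil\gamma^r\log|C|\rceil$, and obtains $V_t$. The error $\eta_t=w_t(V_t(q)\notin A_f(q))$ has expectation at most $m_t\gamma^{-r}$. The simulator sets $S_t(q)=V_u(q)$, where $u$ is the least index in $\{1,\dots,t\}$ that maximizes $\gamma^{-u}w_u(q)$.

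Let $T^*$ be a teacher for $f$ that agrees with $S_r$ wherever $S_r$ is consistent with $f$. If $S_t(q)\ne T^*(q)$, then one of two cases holds.

- $S_t(q)\ne S_r(q)$. Then $w_t(q)\le\gamma^{t-v}w_v(q)$ for some $v>t$.
- $S_t(q)$ is inconsistent with $f$. Then, for some $u\le t$, the answer $V_u(q)$ is inconsistent with $f$ and $w_t(q)\le\gamma^{t-u}w_u(q)$.

Summing the geometric series gives
$$\sum_t w_t(S_t\ne T^*)\le\frac{2m}{\gamma}+2\gamma^{r-1}\sum_u\eta_u .$$
The right side has expectation at most $4m/\gamma$. By Lemma 1, $\mathbb E\|\phi-\phi^{T^*}\|\le\sqrt{16rm/\gamma}=1/15$. The simulator succeeds with probability at least $3/5$.

For the deterministic algorithm, ask instead every $q$ with $w_t(q)\ge m_t\gamma^{-r}/\chi$. There are at most $\chi\gamma^r$ such queries. Let $V_t$ repeat the teacher's answers on them and choose any element of $A(q)$ elsewhere. It errs only on unasked queries that $f$ constrains, so $\eta_t\le m_t\gamma^{-r}$ always. Hence $\ell(f)$ has probability at least $3/5$ in $\phi$, and the algorithm outputs the most likely label. $\square$

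### 4.2 Protocols with the Test Property

Castro introduced the test property to obtain a quantum saving in queries. The same property limits the saving in rounds.

**Theorem 11.** *Under a protocol with the test property, $\ell$ has a randomized $(2r,\,O(r^3m\log|C|))$-algorithm.*

*Proof.* Put $K=\lceil1800rm\log|C|\rceil$. Quantum round $t$ is simulated in two rounds. The first obtains $V_t$ by applying Lemma 9 to $w_t$.

For $g\in C$, let $u_t^g(q)$ be the least $u\le t$ with $V_u(q)\in A_g(q)$, or $t$ if there is none. Consider the auxiliary protocol in which $u_t^g(q)$ is the only answer to $q$ consistent with $g$. Each of its queries can be answered with at most $t$ parallel tests. The second round applies Lemma 9 to this protocol and $w_t$, and obtains a scheme $\hat u_t$. Set $S_t(q)=V_{\hat u_t(q)}(q)$.

Let $T^*(q)$ be the first of $V_1(q),\dots,V_r(q)$ that is consistent with $f$, or any consistent answer if none is. Then $S_t(q)=T^*(q)$ whenever $V_t(q)\in A_f(q)$ and $\hat u_t(q)=u_t^f(q)$. Therefore
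$$\mathbb E\sum_t w_t(S_t\ne T^*)\le2m\log|C|/K,$$
and Lemma 1 gives $\mathbb E\|\phi-\phi^{T^*}\|\le1/15$. The number of queries is at most $r(r+1)K$. $\square$

### 4.3 Trading Rounds for Queries

With more rounds, the simulator can revise its scheme at randomly chosen times. The next lemma supplies these times. It is a counterpart to Lemma 3(3).

**Lemma 12.** *For integers $B\ge16$ and $h\ge1$, there is a random set $Z\subseteq[0,B^h)$ of size $2^h$ with the following property. Any $L\ge2$ disjoint intervals all meet $Z$ with probability at most $2(8/B)^{L-2}$.*

*Proof.* Regard $[0,B^h)$ as the bottom level of a complete $B$-ary tree. Select the root. Below each selected internal node, select a uniformly random pair of distinct children. Let $Z$ consist of the selected bottom nodes.

We may assume that every interval meets $[0,B^h)$. After trimming and enlarging them, we may assume that they partition it. Call a node *mixed* if the integers below it meet at least two intervals. The mixed nodes form a rooted subtree $\Gamma$. Each leaf of $\Gamma$ contains its own boundary between intervals, so $\Gamma$ has at most $L-1$ leaves.

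If $s$ mixed nodes are selected, they have exactly $s+1$ selected children that are not mixed. These children cover $Z$, and each lies within one interval. So if $Z$ meets all the intervals, then $s\ge L-1$, and some rooted subtree $\Gamma'\subseteq\Gamma$ with $L-1$ nodes is entirely selected.

A given $\Gamma'$ is selected with probability at most $(2/B)^{L-2}$. Since $\Gamma$ has at most $L-1$ leaves, the nodes of $\Gamma'$ have at most $(L-1)+(L-2)$ children in $\Gamma$ altogether. One bit for each such child, in breadth-first order, determines $\Gamma'$. A union bound over at most $2^{2L-3}$ subtrees finishes the proof. $\square$

**Theorem 13.** *For every $R\ge(2r)^4$, $\ell$ has a randomized $R$-round algorithm whose number of queries is*
$$R\,\chi\; m^{O(1+\log\chi\,\log r/\log R)} .$$

*Proof.* Put
$$h=\lceil\log r\rceil,\quad B=\lfloor R^{1/h}\rfloor,\quad L=2+\left\lceil\frac{4\log(60\chi)}{\log B}\right\rceil,\quad \lambda=3600r^2m,\quad \tau=\lambda^{-(L+1)} .$$
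Then $B\ge16$, so $B/8\ge B^{1/4}$, and the probability in Lemma 12 is at most $1/(30\chi)$. By the minimax principle [16], it suffices to reach success probability $3/5$ under an arbitrary known distribution on pairs $(f,T)$, where $T$ is a teacher for $f$.

*The queries.* Let $H_t$ be the history after $t$ rounds. Let $\pi_t(q)$ be the probability, given $H_t$, that $f$ constrains $q$. In round $t+1$, ask every $q$ with $\pi_t(q)\ge\tau$. Since $\sum_q\pi_t(q)\le\chi$, the $R$ rounds use at most $R\chi/\tau$ queries, which is within the stated bound.

Let $\pi_\infty(q)$ be the indicator that $f$ constrains $q$. Then $\pi_0(q),\dots,\pi_R(q),\pi_\infty(q)$ is a martingale. Let $v_t(q)$ be the maximum of $\tau$ and the terms of this sequence up to time $t$, with $v_{-1}(q)=\tau$.

*The output.* Independently of the above, draw $Z$ from Lemma 12. Let $c_1<\dots<c_r$ be its first $r$ elements, and put $c_0=-1$ and $c_{r+1}=\infty$. For $1\le i\le r+1$, say that $q$ *jumps at $i$* if
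$$v_{c_i}(q)\ge\lambda\,v_{c_{i-1}}(q).$$
Let $S_i(q)=T(q)$ if $q$ jumps at some $i'\le i$. Otherwise let $S_i(q)$ be a default element of $A(q)$, fixed in advance.

For $i\le r$, a query that has jumped by index $i$ has $v_{c_i}(q)>\tau$. It has therefore been asked by round $c_i+1\le R$. So $S_i$ is determined by $Z$ and $H_{c_i+1}$, and the simulator can calculate $\phi$. For the analysis, put $T^*=S_{r+1}$.

*The schemes are close to $T^*$.* Fix $Z$. The magnitude $w_i$ depends only on $S_1,\dots,S_{i-1}$, so it is determined by $H_{c_i}$. If $S_i(q)\ne T^*(q)$, then $q$ jumps at some $i'>i$.

A jump at $i'$ requires the martingale to reach $\lambda v_{c_{i'-1}}(q)$ after time $c_{i'-1}$, when its value was at most $v_{c_{i'-1}}(q)$. Given $H_{c_{i'-1}}$, which includes $H_{c_i}$, this has probability at most $1/\lambda$ by the maximal inequality. There are at most $r$ choices of $i'$, and hence
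$$\mathbb E\sum_{i=1}^r w_i(S_i\ne T^*)\le mr/\lambda .$$
Lemma 1 gives $\mathbb E\|\phi-\phi^{T^*}\|\le1/30$.

*The scheme $T^*$ is usually a teacher for $f$.* It is one whenever every query that $f$ constrains jumps at some index. Fix $(f,T)$ and such a query $q$. This fixes the nondecreasing sequence $v_t(q)$, which goes from $\tau$ to $1=\lambda^{L+1}\tau$.

For $1\le l\le L+1$, let $\theta_l$ be the first time at which $v_t(q)\ge\lambda^l\tau$. Suppose that, for some $l\le L$, the interval $[\theta_l,\theta_{l+1})$ misses $Z$. Let $i$ be the least index with $c_i\ge\theta_l$. Then $c_{i-1}<\theta_l$ and $c_i\ge\theta_{l+1}$, so $q$ jumps at $i$.

Thus $q$ fails to jump only if $L$ fixed disjoint intervals all meet $Z$. This has probability at most $1/(30\chi)$. By a union bound, $T^*$ is a teacher for $f$ with probability at least $29/30$.

The simulator therefore succeeds with probability at least $2/3-1/30-1/30=3/5$. $\square$

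## 5 Parallel Learnability

Consider a sequence of classes $C_n$ whose concepts have descriptions of length $n^{O(1)}$, so that $\log|C_n|=n^{O(1)}$. Call a learner *polynomial* if it makes $n^{O(1)}$ queries.

**Theorem 14.**

1. *Under every protocol, a polynomial quantum learner with a constant number of rounds can be replaced by a polynomial randomized learner with the same number of rounds.*
2. *Under the test property, any polynomial quantum learner can be replaced by a polynomial randomized learner with twice as many rounds.*
3. *Let $r(n)\le n$ tend to infinity. For all large powers of two $n$, there are classes $C_n$, under a subset query protocol, that have a polynomial quantum learner with $r(n)$ rounds, while every randomized learner with fewer than $n$ rounds needs $n^{\Omega(\log r(n))}$ queries. The same separation holds for total Boolean functions of $n^{O(\log r(n))}$ variables.*

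*Proof.* The first two parts follow from Theorems 10 and 11. For the third, take $M=n$ and $L=\lfloor\log r(n)\rfloor$. For large $n$, Lemma 3(3) gives an $r(n)$-splitting family of size at most $4n^{52}$. An input has $n^{O(L)}$ positions. Each concept has $kn+2|\mathcal F|J=n^{O(1)}$ points and can be described by listing them. Now apply Theorem 7. $\square$

Write $\mathsf D^{p\parallel}$ and $\mathsf Q^{p\parallel}$ for the deterministic and quantum numbers of rounds when each round has $p$ queries. Conjecture 7 of [8] states that
$$\mathsf D^{\mathrm{poly}(p)\parallel}(\Phi)=\mathrm{poly}\bigl(\mathsf Q^{p\parallel}(\Phi)\bigr)$$
for every total $\Phi$ and every $p$. Take $r(n)=\log n$ in part 3. For some $p=n^{O(1)}$ we get $\mathsf Q^{p\parallel}(\Phi)\le\log n$. With any fixed polynomial in $p$ as the number of queries per round, even a randomized algorithm needs $n$ rounds once $n$ is large. So the conjecture is false, and it stays false if factors polylogarithmic in the input length are allowed. Theorem 8 refutes its analogue for randomized and deterministic algorithms in the same way.

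We can also say what the correct overhead is. Let $\mathrm{Cost}(m,r,R)$ be the least $K$ such that every total Boolean function with a quantum $(r,m)$-algorithm has a randomized $(R,K)$-algorithm.

**Theorem 15.** *There is a constant $\alpha>0$ such that the following hold for all large $m$.*

1. *If $7\le r=R\le m^\alpha$, or if $7\le r\le R\le m^{\alpha/r}$, then*
$$\mathrm{Cost}(m,r,R)=m^{\Theta(r)} .$$
2. *If $r\ge\log^2m$ and $(2r)^4\le R\le m^\alpha$, then*
$$\mathrm{Cost}(m,r,R)=m^{\Theta(\log m\,\log r/\log R)} .$$

*Proof.* The upper bounds are Theorems 10 and 13 with $\chi=O(m^6)$. For the lower bounds, let $M$ be the least power of two that is at least $2m^\alpha$. We choose the other parameters as follows.

- If $R=r$, take $n=r+1$ and $L=\lfloor n/4\rfloor-1$. Lemma 3(1) gives $|\mathcal F|=1$.
- If $r\le R\le m^{\alpha/r}$, take $n=R+1$ and $L=\lfloor r/3\rfloor-1$. Lemma 3(2) gives $|\mathcal F|\le R^r\le M$.
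- In part 2, let $n$ be the least power of two above $R$, and let $L=\lfloor\log M\log r/\log n\rfloor$. Then $1\le L\le\log M$. For $\alpha<1/3$ and large $m$ we have $9(L+1)^2\le\log^2m\le r$. Lemma 3(3) gives $|\mathcal F|\le4n^{28}M^{24}$.

In each case $R<n\le M$ and $|\mathcal F|\le4M^{52}$. The quantum algorithm of Theorem 7 thus makes $M^{O(1)}$ queries, which is at most $m$ if $\alpha$ is small enough. A randomized algorithm with $R$ rounds needs $M^{L/2}/3=m^{\Omega(L)}$ queries. $\square$

By part 1 with $r=\lfloor m^\alpha\rfloor$, quantum and randomized query complexities of a total function can differ exponentially when both are held to the same number of rounds. By part 2, allowing $R=r^c$ classical rounds, for a constant $c\ge5$, brings the worst case down to $m^{\Theta(\log m)}$ and no further.

We leave open whether Theorem 13 can be made deterministic, and whether $\chi$ can be replaced there by $\log|C|$.
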